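\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\indent \sc Theorem}
\newtheorem{corollary}{\indent \sc Corollary}
\newtheorem{lemma}{\indent \sc Lemma}
\newtheorem{remark}{\indent \sc Remark}
\numberwithin{equation}{section}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\begin{center}
{\large\bf A Cube-Root Threshold for Efficient $K$-Step Estimation\\[2pt]
with Limited Memory in Conditionally Parametric Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:} In a parametric model, a Newton step is one pass through the sample that carries a few numbers. We ask when such steps suffice for efficiency in the presence of a nuisance function. We study conditionally parametric models with a real-valued nuisance function and an analytic log-likelihood, under curvature and identifiability conditions. The conditional scores, weighted by the covariate density, lie in a known convex class whose uniform entropy corresponds to the convergence rate $n^{-r}$. If $r\ge 1/3$, then for every such class one pass with polylogarithmic memory gives an efficient estimate. For each $1/4<r<1/3$ we exhibit a binary regression model in which root-$n$ estimation is possible, but uniform root-$n$ consistency forces the product of passes and memory to be a power of $n$. For such $r$, in the partly linear model with known covariate distribution, the worst-case rate with $n^{o(1)}$ passes and bits is $n^{-(4r-1)/(2r)+o(1)}$. Without convexity, no $r<1/2$ is sufficient. We count passes and memory, not running time.

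\vspace{6pt}\noindent{\it Key words and phrases:} Convergence Rate, $K$-Step Estimate, Limited Memory, Metric Entropy, Profile Likelihood, Semiparametric Efficiency.
\end{quotation}

\section{Introduction}

Suppose that we observe an i.i.d.\ sample $X_1,\ldots,X_n$ whose distribution depends on a vector $\theta\in\mathbb{R}^d$ of interest and on a nuisance function $\eta$. To avoid a full maximization of the likelihood, Cheng (2007) proposed the iteration
\begin{equation}
\hat\theta_n^{(k)}=\hat\theta_n^{(k-1)}+\hat I_n(\hat\theta_n^{(k-1)})^{-1}\,\Gamma_n(\hat\theta_n^{(k-1)}),\qquad k=1,\ldots,K,\label{newton}
\end{equation}
where $\Gamma_n$ and $-\hat I_n$ are first and second difference quotients of the normalized log-profile likelihood. Let $n^{-r}$ be the convergence rate of the estimated nuisance parameter. Assuming $r>1/4$ and the expansions of Cheng and Kosorok (2008), he showed that finitely many steps from a polynomially consistent start give an efficient estimate. Cheng (2013) extended the count of steps to kernel and penalized estimation.

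This count treats the profile likelihood as free. In a parametric model, a step of (\ref{newton}) reads the sample once and accumulates a fixed number of sums. In a semiparametric model, each step contains several nonparametric fits, and the cost of these is not counted. Merely recording a monotone function to the accuracy $n^{-1/4}$ required by the usual theory takes about $n^{1/4}$ bits. We therefore ask the question behind (\ref{newton}) with steps of the parametric kind: {\it for which $r$ does the convergence rate of the nuisance class guarantee that a few passes, carrying a few numbers, give an efficient estimate?}

For convex classes in the conditionally parametric models of Section 2, the answer is $r\ge1/3$. Theorem~\ref{up} shows that one pass with polylogarithmic memory then suffices, whatever the class. It needs no local structure, and it covers the Cox model with current status data and a baseline that is only monotone, provided that the covariate density has bounded variation. Theorem~\ref{low} shows that for every $1/4<r<1/3$ there is a model in which polylogarithmic memory forces polynomially many passes. Theorem~\ref{rate} shows that the convergence rate in this lower bound has the right exponent for the partly linear model with known covariate distribution. Corollary~\ref{nonconvex} shows that convexity cannot be dropped.

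Earlier online efficient estimators, such as that of van der Laan and Lendle (2014), keep an accurate estimate of the nuisance function in memory. Quan and Lin (2022) show that estimating a smooth function in one pass at the optimal rate requires polynomial memory. Our construction never holds an accurate estimate of the nuisance function. It combines the random projections of Alon, Matias and Szegedy (1999), multilevel sampling (Giles (2008)), and unbiased estimation of polynomial approximants (Lepski, Nemirovski and Spokoiny (1999)). Memory bounds for the related problem of uniformity testing are given by Diakonikolas, Gouleakis, Kane and Rao (2019), Canonne and Yang (2023) and Li and Lyu (2025).

Our lower bound concerns the search for one of many weak perturbations. Shamir (2014) and Dagan and Shamir (2018) treat perturbations that are independent, or nearly uncorrelated to high order. Ours are cosines on $[0,1]$, which are only orthogonal. Lemma~\ref{search} handles bounded orthogonal perturbations and any number of passes. It borrows the idea of stopping a computation once a likelihood ratio becomes large from Garg, Raz and Tal (2018). See also Garg, Kothari, Liu and Raz (2021) for noisy observations, and Lyu, Tal, Wu and Yang (2023) for a constant number of passes.

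Section 2 gives the definitions and assumptions. Section 3 states the main results, and Section 4 applies them to three models. All proofs are in Section 5.

\section{Background and Assumptions}

We write $L=\log n$ and denote the empirical measure by $\Pn$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

\subsection{Preliminary}

Each observation $X$ contains a covariate $Z\in\mathcal{Z}$, which has an unknown density $f$ with respect to a known probability measure $\mu$. Up to a term free of $(\theta,\eta)$, the log-likelihood of one observation is $\ell(X;\theta,\eta(Z))$. Here $\theta$ ranges over a compact cube $\Theta\subset\mathbb{R}^d$, and $\eta$ takes values in an interval $\mathcal{U}=[u_0,u_1]$. This is the {\it conditionally parametric model} of Severini and Wong (1992). The true value is $(\theta_0,\eta_0)$. Define
\[
S_{\theta,u}(x)=\partial_u\ell(x;\theta,u),\qquad g_{\theta,u}(z)=f(z)\,E[S_{\theta,u}(X)\mid Z=z].
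\]
We call $g_{\theta,u}$ a {\it conditional score}. Under assumption A2 below, $u\mapsto g_{\theta,u}(z)$ has a unique zero $\eta_\theta(z)$, and $\theta\mapsto\eta_\theta$ is the least favorable curve. Put
\[
Q_n(\theta)=\Pn\,\ell(X;\theta,\eta_\theta(Z)),\qquad Q(\theta)=EQ_n(\theta).
\]
Thus $Q_n$ is the normalized log-profile likelihood that we would use if this curve were known. When $\eta$ is unrestricted, the efficient score is $\tilde\ell_0=(d/d\theta)\,\ell(X;\theta,\eta_\theta(Z))|_{\theta=\theta_0}$ and the efficient information is $\tilde I_0=-\ddot Q(\theta_0)$. We call $\hat\theta_n$ {\it efficient} if
\begin{equation}
\hat\theta_n-\theta_0=\tilde I_0^{-1}\Pn\tilde\ell_0+o_P(n^{-1/2}).\label{eff}
\end{equation}

A {\it $K$-step estimate with $m$ bits} reads $X_1,\ldots,X_n$ in this order, $K$ times, while holding a state in $\{0,1\}^m$. The initial state is fixed. Each new state is a measurable function of the old state, the current observation and fresh random bits. This function may depend on $n$, the pass and the position, and is otherwise unrestricted. The estimate is a function of the last state. We always take $m\ge\log_2n$.

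Let $1/4<r<1/2$ and $s=r/(1-2r)$. A class $\F$ of measurable functions on $\mathcal{Z}$ {\it has rate $r$} if, for some constant $M$, its members are bounded by $M$ and
\begin{equation}
\sup_\nu\log N(\epsilon,\F,L_2(\nu))\le M\epsilon^{-1/s}\qquad\text{for all }\epsilon>0.\label{ent}
\end{equation}
The supremum is over all probability measures, and $N$ denotes the covering number. Least squares over such a class converges at the rate $n^{-s/(2s+1)}=n^{-r}$. The condition $r>1/4$ means $s>1/2$, so the entropy integral converges. The cube-root rate $r=1/3$ corresponds to $s=1$.

\subsection{Assumptions}

We use the following conditions, in which $M$ is a known constant.
\begin{description}
\item[A1.] The map $(\theta,u)\mapsto\ell(x;\theta,u)$ extends holomorphically to a fixed complex neighborhood of $\Theta\times\mathcal{U}$, where it is bounded by $\bar\ell(x)$. Moreover $E[\bar\ell(X)^2\mid Z]\le M$ and $f\le M$.
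\item[A2.] For all $\theta$, $u$ and $z$, we have $\partial_ug_{\theta,u}(z)\le-1/M$, $g_{\theta,u_0}(z)\ge1/M$ and $g_{\theta,u_1}(z)\le-1/M$.
\item[A3.] The point $\theta_0$ is at distance at least $1/M$ from the boundary of $\Theta$, and $Q(\theta_0)-Q(\theta)\ge|\theta-\theta_0|^2/M$ on $\Theta$.
\item[A4.] All the conditional scores $g_{\theta,u}$ belong to a known convex class $\F$ that has rate $r$.
\end{description}
A1--A3 are regularity conditions of parametric type. A4 is the only restriction on the complexity of the dependence on $z$. Like the usual conditions on the least favorable direction, it involves the covariate distribution as well as $\eta_0$.

\section{Main Results}

\subsection{One step suffices when $r\ge1/3$}

The first theorem says that the whole curve $Q_n$ can be recovered in one pass, more accurately than its own sampling error.

\begin{theorem}\label{up}
Assume A1--A4 with $r\ge1/3$, and let $A>0$. There are a constant $C$ and a one-step procedure with at most $L^C$ bits whose output is a polynomial $\hat Q_n$ satisfying
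\begin{equation}
\|\hat Q_n-Q_n\|_{C^2(\Theta)}=O_P(n^{-1/2}L^{-A}).\label{curve}
\end{equation}
Any maximizer $\hat\theta_n$ of $\hat Q_n$ over $\Theta$ is efficient. Both (\ref{eff}) and (\ref{curve}) hold uniformly over the distributions that satisfy A1--A4 with the given $\ell$, $\mu$, $\F$ and $M$.
\end{theorem}

The value $1/3$ arises as follows. Consider a component of a conditional score that lies in a known $k$-dimensional space and has squared norm $\lambda$. We replace it by a few random projections, which are renewed during the pass. This adds a variance of order $k\lambda/n$. For a convex class, (\ref{ent}) yields spaces for which $\lambda$ is at most of order $k^{1-2s}$. The added variance therefore stays bounded across resolutions when $s\ge1$, and polylogarithmically many projections make it negligible.

\subsection{$K$-step estimates when $r<1/3$}

Fix $1/4<r<1/3$, so that $1/2<s<1$. Put $c_a(z)=\cos(2\pi az)$ and
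\[
\F_r=\Big\{\beta_0+\sum_{a\ge1}\beta_ac_a:\ |\beta_0|+\sum_{a\ge1}a^{s-1/2}|\beta_a|\le1\Big\}.
\]
Let $\mathcal{P}_r$ consist of the distributions of $X=(W,Y,Z)$ such that $Z$ is uniform on $[0,1]$, $W,Y\in\{-1,1\}$,
\begin{equation}
P(Y=1\mid W,Z)=F(\theta W+\eta(Z)),\label{bin}
\end{equation}
and the four functions $p_{wy}(z)=P(W=w,Y=y\mid Z=z)$ belong to $\F_r$ and are at least $1/8$. The link $F$ is the logistic, probit or complementary log-log link, or the linear link $F(t)=(1+t)/2$.

\begin{theorem}\label{low}
The class $\F_r$ is convex and has rate $r$. For the first three links, $\mathcal{P}_r$ satisfies A1--A4 with suitable $\Theta$, $\mathcal{U}$ and $M$, and with $\F$ a multiple of $\F_r$. For all four links there is $c>0$ such that, for any sequences $K$ and $m$ and any $K$-step estimates $\hat\theta_n$ with $m$ bits,
\begin{equation}
\liminf_{n\to\infty}\sup_{P\in\mathcal{P}_r}P\Big(|\hat\theta_n-\theta(P)|\ge\frac{c}{L^4}\min\big\{(nK^2m)^{-\frac{4r-1}{2r}},\,(Km)^{-2}\big\}\Big)\ge\frac12.\label{lowrate}
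\end{equation}
\end{theorem}

Since $(4r-1)/(2r)<1/2$, uniform root-$n$ consistency over $\mathcal{P}_r$ requires
\[
K^2m\ge n^{(1-3r)/(4r-1)-o(1)}\qquad\text{or}\qquad Km\ge n^{1/4-o(1)}.
\]
Without the memory restriction there is no difficulty. Indeed, $\theta$ is a smooth function of the four values $p_{wy}(z)$. We may fit these by least squares on half of the sample, integrate over $z$, and correct the linear term on the other half. The error is $O_P(n^{-1/2}+n^{-2r})=O_P(n^{-1/2})$.

The next theorem gives a matching upper bound for the linear link, for every convex class.

\begin{theorem}\label{rate}
Let $E[Y\mid W,Z]=\theta_0^TW+\eta_0(Z)$, where $|W|,|Y|\le M$, $E\,\Var(W\mid Z)\succeq I/M$, and the distribution of $Z$ is known. Suppose that $E[Y\mid Z=\cdot]$ and the coordinates of $E[W\mid Z=\cdot]$ belong to a known convex class with rate $r\in(1/4,1/3)$. Then there is a one-step estimate with $O(L^2)$ bits such that, uniformly,
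\[
\hat\theta_n-\theta_0=O_P\big(n^{-(4r-1)/(2r)}\big).
\]
\end{theorem}

With the linear link, $\mathcal{P}_r$ satisfies these hypotheses. Hence, when $Km=n^{o(1)}$ and $m\ge CL^2$, the best convergence rate that can be guaranteed under them is $n^{-(4r-1)/(2r)+o(1)}$. Its exponent rises from $0$ at $r=1/4$ to $1/2$ at $r=1/3$.

\begin{corollary}\label{nonconvex}
For every $\psi>0$ there is a model satisfying A1--A3 with the following two properties. Its conditional scores form a nonconvex class that has rate $r$ for every $r<1/2$. No $K$-step estimate with $Km=n^{o(1)}$ is uniformly $n^\psi$-consistent in it.
\end{corollary}

\begin{remark}
The threshold describes what can be deduced from convexity and $r$ alone. Particular classes may be easier. The proof of Theorem~\ref{up} uses A4 only through boundedness and the projections in (\ref{proj}). For a periodic Sobolev ball of order $s>1/2$ on $[0,1]$, with $\mu$ uniform, the projections onto frequencies up to $C/\lambda$ satisfy (\ref{proj}). So for each $1/4<r<1/3$ there are two convex classes with rate $r$, of which one needs a single step with polylogarithmic memory and the other needs polynomially many.
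\end{remark}

\begin{remark}
Theorem~\ref{up} is an existence result. Its exponent $C$ is large, and we do not bound the time needed to evaluate the update maps. The lower bound holds even with unlimited time. We do not claim that (\ref{lowrate}) is sharp when $Km$ is a power of $n$.
\end{remark}

\section{Examples}

In each example the stated bounds are known, and $\Theta$ and $\mathcal{U}$ are chosen large enough in terms of them.

\subsection{Cox regression with current status data}

Let $Z$ be the examination time, which lies in a compact interval with uniform measure $\mu$. Let $\Delta$ indicate that the event has occurred by time $Z$. Then
\[
P(\Delta=1\mid W,Z)=F(\theta^TW+\eta(Z)),\qquad F(t)=1-\exp(-e^t),
\]
where $\eta$ is the logarithm of the cumulative hazard. Assume that $W$ and $\eta_0$ are bounded, and that $f$ and the smallest eigenvalue of $E\,\Var(W\mid Z)$ are bounded away from zero. Assume also that $(W,Z)$ has a bounded density $f(w,z)$ with respect to $\nu\times\mu$, for some probability measure $\nu$, and that the total variation of $f(w,\cdot)$ is bounded uniformly in $w$.

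The functions $\log F$ and $\log(1-F)$ are analytic and have negative second derivatives. This gives A1, A3 and the first part of A2. Moreover,
\[
g_{\theta,u}(z)=\int f(w,z)\,\frac{F'}{F(1-F)}(\theta^Tw+u)\,\big\{F(\theta_0^Tw+\eta_0(z))-F(\theta^Tw+u)\big\}\,d\nu(w).
\]
This gives the sign conditions in A2. Since $\eta_0$ is monotone, it also shows that the conditional scores have uniformly bounded variation. A ball of such functions is convex and has rate $1/3$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Theorem~\ref{up} therefore applies, exactly at the threshold. The cumulative hazard need not be continuous. The influence function is the one that Huang (1996) obtained for the maximum likelihood estimate under smoothness conditions.

\subsection{The partly linear model with current status data}

Here we observe whether a normal response with mean $\theta^TW+\eta(Z)$ and unit variance is below a monitoring value $V$. Thus $P(\Delta=1\mid V,W,Z)=\Phi(V-\theta^TW-\eta(Z))$. Assume the conditions of Section 4.1, with the boundedness and density conditions imposed on $(V,W)$ in place of $W$. The same verification applies whenever $\eta_0$ has bounded variation. This includes the second order Sobolev ball considered by Cheng (2007).

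\subsection{The partly linear model with an arbitrary convex class}

Let $Y=\theta^TW+\eta(Z)+\xi$, with $\xi$ standard normal and independent of $(W,Z)$. Suppose that $W$ is bounded, that $E\,\Var(W\mid Z)\succeq I/M$, and that $Z$ has the known distribution $\mu$. Then
\[
g_{\theta,u}(z)=\eta_0(z)+(\theta_0-\theta)^TE[W\mid Z=z]-u.
\]
Suppose that $\eta_0$ and the coordinates of $E[W\mid Z=\cdot]$ belong to a convex class $\mathcal{G}\ni0$ with rate $r$. The conditional scores lie in a sum of $d+1$ multiples of $\mathcal{G}-\mathcal{G}$ and an interval of constants. This sum is convex and has rate $r$, and A1--A3 are immediate. Theorem~\ref{up} thus covers uniformly bounded and uniformly Lipschitz convex functions on $[0,1]^2$, for which $r=1/3$ (Bronshtein (1976)). It also covers the series $\sum_a\beta_a\phi_a$ with $\sum_aa^{1/2}|\beta_a|\le1$, for any functions $|\phi_a|\le1$ on any covariate space. Their entropy is bounded as in the proof of Theorem~\ref{low}.

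\section{Appendix}

Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$, and $n$ is large. The kernel of an orthogonal projection $\Pi$ of finite rank is $\Pi(z,z')=\sum_i\phi_i(z)\phi_i(z')$, where $(\phi_i)$ is an orthonormal basis of its range.

A {\it probe} for $\Pi$ is a random function $G=\sum_i\epsilon_i\phi_i$ with four-wise independent uniform signs $\epsilon_i$. If the rank is at most a power of $n$, a probe can be stored in $O(L)$ bits (Alon, Matias and Szegedy (1999)). Expanding fourth moments gives
\begin{equation}
E\langle G,v\rangle\langle G,v'\rangle=\langle\Pi v,\Pi v'\rangle,\qquad
\Var\{\langle G,v\rangle\langle G,v'\rangle\}\le2\|\Pi v\|^2\|\Pi v'\|^2.\label{probe}
\end{equation}

The first lemma is a known volume argument; see Li and Siegel (2024).

\begin{lemma}\label{width}
Let $\F$ be convex with rate $r$, and let $\nu$ be a probability measure. There are nested subspaces $E_k\subset L_2(\nu)$ with $\dim E_k\le k$ and $\sup_{g\in\F}\mathrm{dist}(g,E_k)\le Ck^{1/2-s}$. The constant does not depend on $\nu$.
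\end{lemma}

{\it Proof of Lemma~\ref{width}:} Start from any $g_1\in\F$. Given $E_k=\mathrm{span}(g_1,\ldots,g_k)$, let $w_k=\sup_{g\in\F}\mathrm{dist}(g,E_k)$, and choose $g_{k+1}\in\F$ at distance at least $w_k/2$ from $E_k$. The simplex with vertices $g_1,\ldots,g_{k+1}$ lies in $\F$ and has $k$-dimensional volume at least $(w_k/2)^k/k!$. By (\ref{ent}), it is covered by at most $e^k$ balls of radius $(M/k)^s$. Each ball meets its affine hull in a set of volume at most $(Ck^{-s-1/2})^k$. Comparing volumes gives the bound. $\Box$

\medskip
To handle nonlinear functionals we also need a pointwise bound on the projection kernels. We obtain it by the minimax argument familiar from Pietsch factorization.

\begin{lemma}\label{kernel}
Let $\F$ be convex with rate $r\ge1/3$. There are orthogonal projections $\Pi_\lambda$ in $L_2(\mu)$, for $1/n\le\lambda\le1$, whose ranges increase as $\lambda$ decreases, such that with $\kappa=CL^2$,
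\begin{equation}
\sup_z\Pi_\lambda(z,z)\le\kappa/\lambda,\qquad\sup_{g\in\F}\|g-\Pi_\lambda g\|^2\le2\lambda.\label{proj}
\end{equation}
\end{lemma}

{\it Proof of Lemma~\ref{kernel}:} After enlarging $M$ we may take $s=1$. Choose a finite $1/n$-net of $\F$ in $L_2(\mu)$, consisting of members of $\F$. Partition $\mathcal{Z}$ into finitely many cells on which each member of the net varies by at most $1/n$. Pick one point in each cell of positive measure, and identify functions on this finite set $\mathcal{Z}'$ with step functions that vanish on the other cells. The restriction $\F'$ of $\F$ to $\mathcal{Z}'$ is convex and satisfies (\ref{ent}). Each member of $\F$ is within $2/n$ of $\F'$.

Let $\mathcal{K}$ be the convex set of nonnegative definite kernels $k$ on $\mathcal{Z}'$ such that
\begin{equation}
\langle g,v\rangle^2\le\iint k(z,z')v(z)v(z')\,d\mu\,d\mu+n^{-2}\|v\|^2\quad\text{for all }g\in\F'\text{ and all }v.\label{dom}
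\end{equation}
Given a probability measure $\nu$ on $\mathcal{Z}'$, apply Lemma~\ref{width} to $\F'$ and $\nu'=(\nu+\mu)/2$. Take an $L_2(\nu')$-orthonormal basis $(\phi_i)$ adapted to the spaces $E_{2^j}$, $0\le j\le3\log_2n$. Put $t_i=2^{-j}$ if $\phi_i$ first appears in $E_{2^j}$. Then $\sum_it_i\le CL$.

The $L_2(\nu')$-projection $\sum_i\beta_i\phi_i$ of any $g\in\F'$ satisfies $\sum_i\beta_i^2/t_i\le CL$, and it is within $Cn^{-3/2}$ of $g$ in $L_2(\mu)$. By the Cauchy--Schwarz inequality, the kernel $k(z,z')=2CL\sum_it_i\phi_i(z)\phi_i(z')$ belongs to $\mathcal{K}$. It satisfies $\int k(z,z)\,d\nu\le C'L^2$.

The last integral is bilinear in $(k,\nu)$, and $\nu$ ranges over a compact simplex. The minimax theorem therefore gives a single $k\in\mathcal{K}$ with $\max_zk(z,z)\le\kappa$. Let $\Pi_\lambda$ project onto the eigenfunctions of $k$ in $L_2(\mu)$ with eigenvalue greater than $\lambda$. Then $\lambda\Pi_\lambda(z,z)\le k(z,z)\le\kappa$. Taking $v=g-\Pi_\lambda g$ in (\ref{dom}) gives $\|v\|^2\le\lambda+n^{-2}$ for $g\in\F'$. Adding the approximation error $2/n$ proves (\ref{proj}). $\Box$

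\medskip
The next lemma is the main step in the upper bound.

\begin{lemma}\label{poly}
Let $\F$ be bounded by $M$ and satisfy (\ref{proj}), and let $f\le M$. Let $S=S(X)$ be a known function with $E[S^2\mid Z]\le C$ and $g=fE[S\mid Z=\cdot]\in\F$. Let $p$ be a polynomial of degree at most $D\le L^{C}$, with $|p|\le L^{C}$ on $[-L^3,L^3]$. For every $A>0$ there is a one-step estimate $\hat T$ with $L^{O(1)}$ bits such that, with probability at least $1-L^{-A}$,
\[
\Big|\hat T-\Pn\{S\,p'(g(Z))\}-\int\{p(g)-g\,p'(g)\}\,d\mu\Big|\le n^{-1/2}L^{-A}.
\]
\end{lemma}

{\it Proof of Lemma~\ref{poly}:} Put $\sigma=L^{-b}$, where $b$ is a large constant. We write $\Lambda$ for any power of $L$ whose exponent does not depend on $b$. For every $v\in L_2(\mu)$,
\begin{equation}
E[Sv(Z)]=\langle g,v\rangle,\qquad E[S^2v(Z)^2]\le C\|v\|^2.\label{mom}
\end{equation}
Markov's inequality for polynomials gives $|p^{(k)}|\le\Lambda D^{2k}$ on $[-L^3,L^3]$, with $\Lambda$ independent of $k$.

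Let $\lambda_j=2^{-j}\sigma^4$, and let $J$ be the first index with $\lambda_J\le\sigma n^{-1/2}$. Then $J\le2L$. Define
\[
\Delta_1=\Pi_{\lambda_1},\qquad\Delta_j=\Pi_{\lambda_j}-\Pi_{\lambda_{j-1}}\quad(2\le j\le J),\qquad\Delta_{J+1}=I-\Pi_{\lambda_J}.
\]

{\it Step 1: reduction to a linear functional.} Use the first $\lceil\sigma n\rceil$ observations to estimate the coefficients of $\Delta_1g$ by sample means. There are at most $\kappa/\lambda_1$ of them, and we store each with $O(L)$ bits. By (\ref{mom}), the resulting function $\bar g$ satisfies $\|\bar g-\Delta_1g\|^2\le\lambda_1$ with probability $1-O(n^{-1/2})$. We condition on such a $\bar g$.

Put $\gamma_j=\Delta_j(g-\bar g)$. Then $\|\gamma_j\|^2\le4\lambda_j$ for $1\le j\le J+1$. For such $j$ and $0\le\rho\le1$, let
\begin{equation}
x_{j,\rho}=\bar g+\sum_{l=1}^Ja_l\gamma_l,\qquad a_l=1\{l<j\}+\rho\,1\{l=j\}.\label{path}
\end{equation}
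Telescoping over $\lambda,2\lambda,4\lambda,\ldots$ and using (\ref{proj}) gives $|\Pi_\lambda g|\le CL\sqrt\kappa$. Also $|\bar g-\Delta_1g|\le\sqrt\kappa$. Hence $|x_{j,\rho}|\le L^3$ everywhere. Define
\[
H=\sum_{j=1}^{J+1}\Delta_j\int_0^1p'(x_{j,\rho})\,d\rho.
\]
Apply the fundamental theorem of calculus for $j\le J$, and Taylor's formula for $j=J+1$. This gives
\begin{equation}
\int p(g)\,d\mu=\int p(\bar g)\,d\mu+\langle H,g-\bar g\rangle+O(\Lambda\sigma n^{-1/2}).\label{lin}
\end{equation}
Since $\sum_j\Delta_j=I$ and $\|x_{j,\rho}-g\|^2\le C\sigma^4$, we also have
\begin{equation}
\|H-p'(g)\|^2\le\Lambda\sigma.\label{Hclose}
\end{equation}

{\it Step 2: unbiased substitutes for the $\gamma_l$.} Deal the remaining observations cyclically into $D$ substreams. For each level $l\le J$, cut time into windows of length $DT_l$, where $T_l=\lceil\sigma^3/\lambda_l^2\rceil$. For one substream and one window, consider the function
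\[
\tilde\gamma=\frac1{T_l}\sum_tS(X_t)\Delta_l(Z_t,\cdot)-\Delta_l\bar g,
\]
where the sum runs over the $T_l$ observations concerned. We do not store $\tilde\gamma$. At the start of the window we draw $q=\lceil\sigma^{-4}\rceil$ independent probes $G_1,\ldots,G_q$ for $\Delta_l$, and we accumulate only the numbers $\langle G_k,\tilde\gamma\rangle$. These determine
\[
\hat\gamma=\frac1q\sum_{k=1}^q\langle G_k,\tilde\gamma\rangle G_k,
\]
which is kept during the next window and then discarded. All probes are drawn independently.

We have $E\hat\gamma=\gamma_l$. By (\ref{proj}) and (\ref{mom}),
\[
E\|\tilde\gamma\|^2\le4\lambda_l+C\kappa/(\lambda_lT_l)\le C\kappa\lambda_l/\sigma^3.
\]
Also $1/T_l\le\sigma\lambda_l$. So (\ref{probe}) gives, for every $v$,
\begin{equation}
\Var\langle\hat\gamma,v\rangle\le\Big(\frac C{T_l}+\frac{2E\|\tilde\gamma\|^2}q\Big)\|v\|^2\le C\kappa\sigma\lambda_l\|v\|^2.\label{weak}
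\end{equation}
Taking $v=\Delta_l(z,\cdot)$ yields
\begin{equation}
\sup_z\Var\,\hat\gamma(z)\le\tau,\qquad\text{where }\tau=C\kappa^2\sigma.\label{point}
\end{equation}

{\it Step 3: the estimate.} Let $\mathcal{T}$ be the set of times after every level has completed its first window. Since $T_J\le C\sigma n$, this set omits at most $CD\sigma n$ observations. For $t\in\mathcal{T}$, let $\hat\gamma_{i,l,t}$ be the substitute held at time $t$ for substream $i$ and level $l$. Let $\hat x^{\,i}_{j,\rho,t}$ be (\ref{path}) with $\hat\gamma_{i,l,t}$ in place of $\gamma_l$.

Let $\mathcal{B}$ be the symmetric polynomial in $D$ variables, affine in each, with $\mathcal{B}(x,\ldots,x)=p'(x)$. Define
\[
\hat H_t=\sum_{j=1}^{J+1}\Delta_j\int_0^1\mathcal{B}(\hat x^{\,1}_{j,\rho,t},\ldots,\hat x^{\,D}_{j,\rho,t})\,d\rho,
\]
\[
\hat T=\int p(\bar g)\,d\mu+\frac1{|\mathcal{T}|}\sum_{t\in\mathcal{T}}\big\{S(X_t)\hat H_t(Z_t)-\langle\hat H_t,\bar g\rangle\big\}.
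\]
The function $\hat H_t$ is determined by the state before $X_t$ is read. By (\ref{lin}),
\begin{align}
\hat T-\int p(g)\,d\mu={}&\frac1{|\mathcal{T}|}\sum_{t\in\mathcal{T}}\big\{S(X_t)\hat H_t(Z_t)-\langle\hat H_t,g\rangle\big\}\nonumber\\
&+\frac1{|\mathcal{T}|}\sum_{t\in\mathcal{T}}\langle\hat H_t-H,g-\bar g\rangle+O(\Lambda\sigma n^{-1/2}).\label{dec}
\end{align}

{\it Step 4: the error.} Fix $j$ and $\rho$, and put $\varepsilon_{i,l,t}=\hat\gamma_{i,l,t}-\gamma_l$. Expand $\mathcal{B}$ around the diagonal point $x_{j,\rho}$. The coefficient of each product of $k$ distinct variables is $p^{(k+1)}(x_{j,\rho})/\{k!\binom Dk\}$. Hence $\mathcal{B}(\hat x^{\,1}_{j,\rho,t},\ldots,\hat x^{\,D}_{j,\rho,t})-p'(x_{j,\rho})$ is a sum of terms
\begin{equation}
\varphi\cdot\varepsilon_{i_1,l_1,t}\cdots\varepsilon_{i_k,l_k,t},\qquad k\ge1.\label{term}
\end{equation}
Here $i_1,\ldots,i_k$ are distinct, $l_1,\ldots,l_k\le j$, and $\varphi$ is a nonrandom function with $|\varphi|\le\Lambda D^{2k}$. There are at most $(DJ)^k$ terms with $k$ factors. The factors in a term are independent, because they come from different substreams. For large $b$,
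\begin{equation}
\sum_{k\ge1}(DJ)^kD^{2k}\tau^{k/2}\le\Lambda\sqrt\sigma.\label{geo}
\end{equation}

By (\ref{point}) and (\ref{geo}), $E\|\hat H_t-H\|^2\le\Lambda\sigma$. Replace $\hat H_t$ by $p'(g)$ in the first average in (\ref{dec}). The change is an average of martingale differences. By (\ref{mom}) and (\ref{Hclose}), its second moment is at most $\Lambda\sigma/n$.

For the second average in (\ref{dec}), let $\xi_t$ be the inner product of (\ref{term}) with $\gamma_j$. Write $l=l_1$, and condition on all substreams other than $i_1$, including their probes. The variables $\xi_t$ are then centered, and those from different level-$l$ windows are independent. Apply (\ref{weak}) to the first factor and (\ref{point}) to the others. This gives
\[
E\xi_t^2\le\Lambda D^{4k}\tau^k\lambda_l\lambda_j.
\]
A window contains $DT_l$ times, and $T_l\lambda_l\lambda_j\le T_l\lambda_l^2\le1$. Therefore
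\[
E\Big(\frac1{|\mathcal{T}|}\sum_{t\in\mathcal{T}}\xi_t\Big)^2\le\frac{DT_l}{|\mathcal{T}|}\max_tE\xi_t^2\le\frac{\Lambda D^{4k}\tau^k}n.
\]
Take square roots, sum over the terms using (\ref{geo}), integrate over $\rho$, and sum over $j$. The second average in (\ref{dec}) thus has second moment at most $\Lambda\sigma/n$.

Finally, the averages of $Sp'(g(Z))-\langle p'(g),g\rangle$ over $\mathcal{T}$ and over the whole sample differ by a variable with unconditional second moment at most $\Lambda\sigma/n$. Chebyshev's inequality gives the required bound when $b$ is large enough.

{\it Step 5: memory.} We store $\bar g$, at most $2DJq$ probes with their running sums, and the running sum in $\hat T$. With probability $1-O(1/n)$, we have $\max_t|S(X_t)|\le n$. On this event all stored numbers are bounded by $\exp(L^{O(1)})$. So is the Lipschitz constant of each summand of $\hat T$ as a function of the sums $\langle G_k,\tilde\gamma\rangle$, because it is a polynomial of degree at most $D$ in them with coefficients of that size. These sums do not depend on one another. Fixed-point arithmetic with $L^{O(1)}$ bits therefore changes $\hat T$ by at most $1/n$. $\Box$

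\medskip
{\it Proof of Theorem~\ref{up}:} We first fix $\theta$ and omit it from $S_{\theta,u}$ and $g_{\theta,u}$. By A1 and A2, all the zeros $\eta_\theta(z)$ lie in $[u_0+c,u_1-c]$ for some $c>0$. Choose a cutoff $\omega$ that equals one on this interval, has support in the interior of $\mathcal{U}$, and satisfies $|\omega^{(k)}|\le C^{k+1}k^{2k}$ for all $k\ge1$. Such functions exist in the Gevrey class of order two. Since $g_u(z)>0$ exactly when $u<\eta_\theta(z)$,
\begin{equation}
\ell(x;\theta,\eta_\theta(z))=\ell^\circ(x)+\int\omega(u)S_u(x)\,1\{g_u(z)>0\}\,du.\label{layer}
\end{equation}
Here $\ell^\circ(x)=\ell(x;\theta,u_0)+\int_{u_0}^{u_0+c}(1-\omega(u))S_u(x)\,du$ is a known function.

We replace the indicator by a polynomial. Put $R=L^3$ and $D=\lceil L^6\rceil$. Let $p'$ be the orthogonal projection of $1\{y>0\}$ onto the polynomials of degree less than $D$ in $L_2[-R,R]$, and let $p(y)=\int_{-R}^yp'$. The Legendre expansion gives $|p'|\le D$ and $|p|\le2RD$ on $[-R,R]$. The residual $\zeta(y)=p'(y)-1\{y>0\}$ is orthogonal to these polynomials and has $L_2$ norm at most $\sqrt R$.

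Suppose that $|w^{(k)}|\le C^{k+1}k^{2k}$ for all $k\ge1$. By Jackson's theorem, $w$ is uniformly within $C(CRk^2/D)^k$ of a polynomial of degree less than $D$ on $[-R,R]$, for $k\le D/2$. Taking $k=\lceil2L\rceil$ gives
\begin{equation}
\Big|\int_{-R}^Rw\zeta\,dy\Big|\le1/n.\label{orth}
\end{equation}
If $\bar w$ is a primitive of $w$, integration by parts gives
\[
\int_{-R}^Rw(y)\{p(y)-yp'(y)\}\,dy=-\int_{-R}^R\{\bar w(y)+yw(y)\}\zeta(y)\,dy,
\]
because $p(y)-\max(y,0)$ vanishes at $\pm R$. For $w$ supported in $[-M,M]$, this is also at most $1/n$ in absolute value.

Now substitute $y=g_u(z)$. By A1 and A2, the inverse map is analytic with uniform bounds. Gevrey bounds are preserved under products and under composition with analytic maps. So the measures $\omega(u)\,du$ and $\omega(u)S_u(x)\,du/\bar\ell(x)$ become $w(y)\,dy$, with $w$ as above and supported in $[-M,M]$. From (\ref{layer}) and (\ref{orth}) we obtain
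\begin{align}
Q_n(\theta)={}&\Pn\ell^\circ+\int\omega(u)\Big[\Pn\{S_u\,p'(g_u(Z))\}+\int\{p(g_u)-g_u\,p'(g_u)\}\,d\mu\Big]du\nonumber\\
&+O\{(1+\Pn\bar\ell)/n\}.\label{rep}
\end{align}

Next we discretize the integral over $u$. By Markov's inequality and Taylor's formula, $p$ and $p'$ are bounded by $L^C$ within complex distance $D^{-2}$ of $[-R,R]$. By Cauchy's estimates, the $k$th derivative of the integrand in (\ref{rep}) is at most $L^C(1+\Pn\bar\ell)(CD^2k^2)^k$. The integrand has compact support inside $\mathcal{U}$. The rectangle rule with $N$ equally spaced nodes therefore has error at most $C(C/N)^k$ times this bound. With $N=\lceil L^{15}\rceil$ and $k=\lceil2L\rceil$, the error is $O\{(1+\Pn\bar\ell)/n\}$.

Let $\theta$ now range over a tensor Chebyshev grid in $\Theta$ with $\lceil L^2\rceil$ points per coordinate. There are $O(L^{15+2d})$ pairs $(\theta,u)$. For each pair, estimate the bracket in (\ref{rep}) by Lemma~\ref{poly}, which applies by A1, A4 and Lemma~\ref{kernel}. Run all these procedures in the same pass, together with the rounded sums $\Pn\ell^\circ$. For any prescribed $A'$, a union bound shows that we obtain $Q_n$ on the grid with maximal error $O_P(n^{-1/2}L^{-A'})$.

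Let $\hat Q_n$ be the polynomial that interpolates these values. By A1, A2 and the implicit function theorem, $\theta\mapsto\ell(x;\theta,\eta_\theta(z))$ is holomorphic and bounded by $\bar\ell(x)$ on a fixed neighborhood of $\Theta$. So the interpolant of $Q_n$ is within $C\Pn\bar\ell/n$ of $Q_n$ in $C^2(\Theta)$. By Markov's inequality and the logarithmic growth of the Lebesgue constants, the interpolation operator from grid values to $C^2(\Theta)$ has norm at most a fixed power of $L$. Taking $A'$ large proves (\ref{curve}).

The derivatives of $\theta\mapsto\ell(x;\theta,\eta_\theta(z))$ up to order three are bounded by $C\bar\ell(x)$. Hence $\|Q_n-Q\|_{C^2(\Theta)}=o_P(1)$, and the same holds for $\hat Q_n$. By A3, $\hat\theta_n$ is consistent, it is interior with probability tending to one, and $\tilde I_0\succeq2I/M$. The gradient of $\hat Q_n$ at $\theta_0$ is $\Pn\tilde\ell_0+o_P(n^{-1/2})$. Its Hessian between $\theta_0$ and $\hat\theta_n$ is $-\tilde I_0+o_P(1)$. This gives (\ref{eff}). All the bounds are uniform under A1--A4. $\Box$

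\medskip
We turn to the lower bound.

\begin{lemma}\label{search}
Let $P_0,P_1,\ldots,P_N$ be distributions with $dP_a=(1+\chi_a)\,dP_0$, where $|\chi_a|\le\delta$ and $\chi_1,\ldots,\chi_N$ are orthogonal in $L_2(P_0)$. Put $h=\lceil\log_2n\rceil$ and $B=Km$, and assume that $33Bh\delta\le1$. For a $K$-step estimate with $m$ bits, let $\mathrm{TV}_a$ be the total variation distance between its distributions under $P_a$ and $P_0$. Then
\[
\frac1N\sum_{a=1}^N\mathrm{TV}_a\le C\Big(\frac1h+\frac{KBh^3n\delta^2}N\Big).
\]
\end{lemma}

{\it Proof of Lemma~\ref{search}:} By convexity we may fix the random bits. By appending observations that are ignored, we may take $n=2^h$. Put $\epsilon=1/h$.

{\it Step 1: bad transitions.} Let $I$ be a dyadic interval of positions, let $1\le k\le K$, and let $v$ be a list of $k$ states. Suppose that pass $i$ enters $I$ in the $i$th state of $v$, for each $i\le k$. Write $\out(v,x_I)$ for the list of states in which these passes leave $I$, and put
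\[
\pi_I(v,v')=P_0\{\out(v,X_I)=v'\}.
\]
For each $a$ and $k$, we define when $x_I$ is {\it good} for $v$, by induction on $|I|$. If $|I|=1$, it is always good. Otherwise let $I_1$ and $I_2$ be the halves of $I$. Call $x_I$ {\it admissible} for $v$ if $x_{I_1}$ is good for $v$ and $x_{I_2}$ is good for $\out(v,x_{I_1})$. Call the pair $(v,v')$ {\it $a$-bad} if
\[
P_a\{X_I\text{ is admissible for }v,\ \out(v,X_I)=v'\}>(1+\epsilon)\pi_I(v,v').
\]
Call $x_I$ good for $v$ if it is admissible and $(v,\out(v,x_I))$ is not $a$-bad. By construction, and because $\delta\le\epsilon$ in the case $|I|=1$,
\begin{equation}
P_a\{X_I\text{ is good for }v,\ \out(v,X_I)=v'\}\le(1+\epsilon)\pi_I(v,v').\label{good}
\end{equation}
Summing over the middle list shows that (\ref{good}) also holds with ``admissible'' in place of ``good'' and $(1+\epsilon)^2$ in place of $1+\epsilon$.

{\it Step 2: a transition is bad for few alternatives.} Fix $I$ with $|I|\ge2$, $k$, and a pair $(v,v')$ with $\pi_I(v,v')\ge e^{-6B}$. Let $\mathcal{A}$ be the set of $a$ for which this pair is $a$-bad. We claim that
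\begin{equation}
|\mathcal{A}|\le192\,Bh^2|I|\delta^2.\label{count}
\end{equation}
Assume that $\mathcal{A}$ is nonempty. Run the $k$ passes over $I$ simultaneously, starting from $v$, and let $V_t$ be the list of states after $t$ observations. Let $\mathcal{G}_{a,t}$ be the event that every proper dyadic subinterval of $I$ within the first $t$ positions is good for the list that enters it. Define
\[
R_t(a)=\frac{P_a(\mathcal{G}_{a,t},\,V_t=y)}{P_0(V_t=y)}\quad\text{evaluated at }y=V_t.
\]
For $t<|I|$, the first $t$ positions form a union of at most $h$ dyadic intervals. Applying (\ref{good}) to each and summing over the intermediate lists gives $R_t(a)\le(1+\epsilon)^h\le e$.

Let $X'$ be the next observation. Since $\mathcal{G}_{a,t+1}\subset\mathcal{G}_{a,t}$ and $V_{t+1}$ is a function of $(V_t,X')$,
\[
R_{t+1}(a)\le E_0\big[R_t(a)\{1+\chi_a(X')\}\mid V_{t+1}\big].
\]
Under $P_0$ and given $V_t$, the variable $\sum_{a\in\mathcal{A}}R_t(a)\chi_a(X')$ is centered and bounded by $e|\mathcal{A}|\delta$. By orthogonality, its variance is at most $8|\mathcal{A}|\delta^2$. Put $\Sigma_t=\sum_{a\in\mathcal{A}}R_t(a)$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
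\[
E_0e^{\lambda\Sigma_{t+1}}\le e^{8\lambda^2|\mathcal{A}|\delta^2}E_0e^{\lambda\Sigma_t}\qquad\text{for }0\le\lambda\le1/(e|\mathcal{A}|\delta).
\]
Now $\Sigma_0=|\mathcal{A}|$, while $\Sigma_{|I|}>(1+\epsilon)|\mathcal{A}|$ on the event $\{V_{|I|}=v'\}$. Hence
\[
\lambda\epsilon|\mathcal{A}|\le6B+8\lambda^2|I||\mathcal{A}|\delta^2.
\]
The choice $\lambda=12B/(\epsilon|\mathcal{A}|)$ is allowed because $33Bh\delta\le1$. It yields (\ref{count}).

{\it Step 3: the actual computation.} For $|I|\ge2$, let $\Xi_{I,k}$ be the pair of lists in which the first $k$ passes actually enter and leave $I$. For a given $a$, say that there is an {\it alarm} at $(I,k)$ if $\Xi_{I,k}$ is $a$-bad. The data in an interval are good for the actual list of $k$ entering states exactly when none of its dyadic subintervals, itself included, has an alarm for that $k$. Order the pairs $(I,k)$ by $k$, then by the right end of $I$, then by increasing length.

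Suppose that the first alarm is at $(I,k)$. The complement of $I$ is a union of at most $h$ dyadic intervals. Those on the left are good for the first $k$ passes. Those on the right are good for the first $k-1$ passes, with no condition if $k=1$. The data in $I$ are admissible.

Consider a possible record of the states at the ends of all these intervals, up to the moment when pass $k$ leaves $I$. The event that this record occurs is a product of conditions $\out(v,x_{I'})=v'$, one for each interval $I'$. Apply (\ref{good}) to each factor, in its version for admissible data in the case of $I$. Summing over the records in which $\Xi_{I,k}$ is $a$-bad, we get
\begin{equation}
P_a\{\text{the first alarm is at }(I,k)\}\le(1+\epsilon)^{h+2}P_0\{\Xi_{I,k}\text{ is }a\text{-bad}\}.\label{alarm}
\end{equation}

There are at most $2^{2B}$ pairs $(v,v')$, and $P_0\{\Xi_{I,k}=(v,v')\}\le\pi_I(v,v')$. So $P_0\{\pi_I(\Xi_{I,k})<e^{-6B}\}\le2^{-6B}$. Average (\ref{alarm}) over $a$, use (\ref{count}), and sum over $(I,k)$. Since $\sum_I|I|=hn$ and there are at most $Kn\le2^{2B}$ pairs $(I,k)$,
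\[
\frac1N\sum_aP_a\{\text{some alarm occurs}\}\le C\Big(\frac{KBh^3n\delta^2}N+2^{-4B}\Big).
\]
Finally, apply (\ref{good}) to the whole sample with $k=K$. For any event $\mathcal{E}$ determined by the last state, it gives $P_a(\mathcal{E},\text{ no alarm})\le(1+\epsilon)P_0(\mathcal{E})$. Hence $\mathrm{TV}_a\le\epsilon+P_a\{\text{some alarm occurs}\}$, and the lemma follows. $\Box$

\medskip
{\it Proof of Theorem~\ref{low}:} The class $\F_r$ is contained in the closed convex hull of the functions $\pm1$ and $\pm a^{1/2-s}c_a$. These have covering numbers at most $C\epsilon^{-V}$ in the supremum norm, for $\epsilon<1$, where $V=1/(s-1/2)$. By Theorem 2.6.9 of van der Vaart and Wellner (1996), the convex hull of a bounded class with such covering numbers has $L_2(\nu)$ entropy at most $C\epsilon^{-2V/(V+2)}$, with $C$ independent of $\nu$. Since $2V/(V+2)=1/s$, the class $\F_r$ has rate $r$.

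The condition $p_{wy}\ge1/8$ bounds $\theta$ and $\eta$, and it bounds $\Var(W\mid Z)$ from below. For the first three links, A1--A3 then follow as in Section 4.1. Each conditional score is a linear combination of the $p_{wy}$ with bounded coefficients, which gives A4.

Let $N$ be the least power of two such that $N^{2s}\ge nK^2mL^4$ and $N^{s-1/2}\ge KmL^2$. Put $\delta=N^{1/2-s}/4$. For $N\le a<2N$, define $P_a$ by
\[
p_{wy}=\tfrac14(1+\delta wc_a)(1+\delta yc_a)
=\tfrac14\big\{1+\tfrac12\delta^2wy+\delta(w+y)c_a+\tfrac12\delta^2wy\,c_{2a}\big\}.
\]
Define $P_0$ by $p_{wy}=\frac14(1+\frac12\delta^2wy)$. All these functions belong to $\F_r$ and are at least $1/8$.

Under $P_a$, the variables $W$ and $Y$ are independent given $Z$, so (\ref{bin}) holds with $\theta=0$. Under $P_0$, it holds with constant $\eta$ and
\[
\theta(P_0)=\tfrac12\big\{F^{-1}(\tfrac12+\tfrac14\delta^2)-F^{-1}(\tfrac12-\tfrac14\delta^2)\big\}\ge c\delta^2.
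\]
The likelihood ratio of $P_a$ to $P_0$ is $1+\chi_a$, where
\[
\chi_a=\frac{\delta(w+y)c_a+\frac12\delta^2wy\,c_{2a}}{1+\frac12\delta^2wy},\qquad|\chi_a|\le3\delta.
\]
The frequency sets $\{a,2a\}$ are disjoint, and $Z$ is independent of $(W,Y)$ under $P_0$. So the $\chi_a$ are orthogonal.

By the choice of $N$, Lemma~\ref{search} applies with $3\delta$ in place of $\delta$, and it gives an $a$ with $\mathrm{TV}_a\le C/L$. Under $P_0$ or this $P_a$, the error of $\hat\theta_n$ is therefore at least $\theta(P_0)/2$ with probability at least $(1-C/L)/2$. By the minimality of $N$,
\[
\delta^2\ge c\min\big\{(nK^2mL^4)^{-(2s-1)/(2s)},\,(KmL^2)^{-2}\big\}.
\]
Since $(2s-1)/(2s)=(4r-1)/(2r)$, this proves (\ref{lowrate}). $\Box$

\medskip
{\it Proof of Theorem~\ref{rate}:} Let $\mu$ be the distribution of $Z$. We have
\[
\theta_0=\{E\,\Var(W\mid Z)\}^{-1}E\,\mathrm{Cov}(W,Y\mid Z).
\]
The moments $EWW^T$ and $EWY$ are estimated at the rate $n^{-1/2}$ by sample means. It remains to estimate $\langle g,g'\rangle$, where $g=E[S\mid Z=\cdot]$ and $g'=E[S'\mid Z=\cdot]$ for coordinates $S$ and $S'$ of $(W,Y)$.

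Take the spaces of Lemma~\ref{width}. Let $\Delta_0$ project onto $E_1$, and let $\Delta_j$ project onto $E_{2^j}\ominus E_{2^{j-1}}$ for $j\ge1$. Put $\lambda_j=2^{j(1-2s)}$ and $T_j=\lceil2^{2sj}\rceil$. Then $\|\Delta_jg\|^2$ and $\|\Delta_jg'\|^2$ are at most $C\lambda_j$, and $2^j/T_j\le\lambda_j$. Let $J$ be the largest index with $2T_J\le n$.

For each $j\le J$, cut the sample into windows of length $2T_j$, dropping any incomplete window. In each window draw a fresh probe $G$ for $\Delta_j$. Multiply the mean of $SG(Z)$ over the first half by the mean of $S'G(Z)$ over the second half. By (\ref{probe}), this product has mean $\langle\Delta_jg,\Delta_jg'\rangle$. Since $\|G\|^2\le2^j$, its second moment is at most
\[
E\big[(\langle G,g\rangle^2+C\lambda_j)(\langle G,g'\rangle^2+C\lambda_j)\big]\le C\lambda_j^2.
\]
Average over the windows and sum over $j$. Since $s<1$, the standard deviation of the result is at most
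\[
C\sum_{j\le J}\lambda_j\sqrt{T_j/n}\le Cn^{-1/2}2^{J(1-s)}\le C\lambda_J.
\]
Its bias is at most $C\lambda_J$ by Lemma~\ref{width}, and $\lambda_J$ is of order $n^{-(2s-1)/(2s)}$.

There are $O(L)$ levels, each with $O(1)$ probes and sums in memory at any time. With probability tending to one, every value $|G(Z_t)|$ is at most $n^2$. Hence $O(L)$ bits per sum make the rounding error negligible. $\Box$

\medskip
{\it Proof of Corollary~\ref{nonconvex}:} Choose $r\in(1/4,1/3)$ with $(4r-1)/(2r)<\psi$, and use the logistic link. Consider the submodel of $\mathcal{P}_r$ formed by the distributions $P_0$ and $P_a$ in the proof of Theorem~\ref{low}, as $N$ ranges over all powers of two. That proof establishes (\ref{lowrate}) for this submodel.

At most $C\epsilon^{-V}$ of these distributions have $\delta>\epsilon$. For all the others, the functions $p_{wy}$ are uniformly within $C\epsilon$ of $1/4$. The conditional scores are Lipschitz in $(\theta,u)$ and in the $p_{wy}$. Their entropy in the supremum norm is thus $O(\log(1/\epsilon))$, so (\ref{ent}) holds with every exponent. The class is not convex, since otherwise Theorem~\ref{up} would contradict (\ref{lowrate}). $\Box$

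\section*{References}
\begin{description}
\item Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. {\it Journal of Computer and System Sciences} {\bf 58} 137--147.
\item Bronshtein, E. M. (1976). $\epsilon$-entropy of convex sets and functions. {\it Siberian Mathematical Journal} {\bf 17} 393--398.
\item Canonne, C. L. and Yang, J. Q. (2023). Simpler distribution testing with little memory. arXiv:2311.01145.
\item Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.
\item Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? {\it Scandinavian Journal of Statistics} {\bf 40} 592--618.
\item Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. {\it Annals of Statistics} {\bf 36} 1819--1853.
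\item Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. {\it Conference on Learning Theory}. arXiv:1803.01420.
\item Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. {\it Conference on Learning Theory}. arXiv:1906.04709.
\item Garg, S., Kothari, P. K., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. {\it APPROX/RANDOM}.
\item Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. {\it ACM Symposium on Theory of Computing}.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. {\it Operations Research} {\bf 56} 607--617.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. {\it Annals of Statistics} {\bf 24} 540--568.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields} {\bf 113} 221--253.
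\item Li, Q. and Lyu, X. (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
\item Li, Y. and Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. {\it Mathematical Models and Methods in Applied Sciences} {\bf 34}.
\item Lyu, X., Tal, A., Wu, H. and Yang, J. (2023). Tight time-space lower bounds for constant-pass learning. {\it IEEE Symposium on Foundations of Computer Science}.
\item Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
\item Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. {\it Annals of Statistics} {\bf 20} 1768--1802.
\item Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. {\it Advances in Neural Information Processing Systems} {\bf 27}.
\item van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. Working paper, Division of Biostatistics, University of California, Berkeley.
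\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\end{description}

\end{document}
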